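\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\calM}{\mathcal M}
\newcommand{\calI}{\mathcal I}
\newcommand{\var}{{\rm Var}}
\newcommand{\nm}[1]{\|#1\|_{(m)}}

\title{\bf Exact Clustering of High-dimensional Time Series with Common and Cluster-specific Factors from $O(\log p)$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $p$ time series driven by unobserved common factors and by factors specific to latent clusters. For clusters of size $p^{1-\delta}$, Zhang, Pan, Yao and Zhou (2024) obtained the misclassification rate $O_p(p^{-\delta/2})$, from a sample whose length $n$ is polynomial in $p$. We show that under their model assumptions no series need be misclassified once $n\ge C\log p$. More generally, let $\kappa$ measure how well the loadings connect each cluster, and let $p_{\min}$ be the smallest cluster size. An algorithm based on convex programs recovers the clusters, their number, the unclustered series and all the numbers of factors when $\kappa$ exceeds a constant multiple of $(\log p/n)^{1/2}+p_{\min}^{-1/2}$. No method can do so uniformly below a smaller multiple. Only fourth moments are required, the cluster sizes may be of different orders, and the number of clusters may far exceed $n$.
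\end{abstract}

\section{Introduction}

Large panels of time series, such as the returns of all the stocks in a market, often contain groups that move together. Factor models give these groups a precise meaning: some factors act on the whole panel, and each of the others acts on one group only. Ando and Bai (2017) estimated such a model by iterated least squares, for a fixed number of large groups. Zhang, Pan, Yao and Zhou (2024), ZPYZ hereafter, allowed many small clusters, series outside all clusters, and correlation among all the factors. He et al.\ (2025) extended that approach to matrix-valued series.

Exact recovery of many clusters is known in other models. Bunea et al.\ (2020) found the minimax separation when each cluster is one latent variable plus uncorrelated noise. Li, Qiao and Yu (2025) added serial dependence and \emph{observed} common factors, and noted that their method has no guarantee when those factors are unobserved. Chen et al.\ (2026) recover exactly the groups of units that share one loading vector. Qiao, Chen and Ying (2025) learn hierarchical factor structures consistently as the sample size grows. Clusters with several factors also appear in subspace clustering (Elhamifar and Vidal 2013, Soltanolkotabi et al.\ 2014, Wang et al.\ 2016), where the usual models have no pervasive component to be removed.

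For the full model, the best result known to us is Theorem 7 of ZPYZ. Suppose that the $d$ clusters have sizes of order $p^{1-\delta}$, that $d$ is known, that $p^\delta d=o(n)$ and that $n=O(p)$. Under a margin condition for $K$-means, the number $\wh\tau$ of misclassified series satisfies
\[
\wh\tau/p=O_p(p^{-\delta/2}).
\]
This permits $p^{1-\delta/2}$ errors, which is more than the size of a cluster. When $d\asymp p^\delta$, the conditions require $n\gg p^{2\delta}$ and $\delta<1/2$. For $d$ itself, ZPYZ obtain an estimated upper bound.

This paper determines, up to constants, when the clusters can be recovered with no error.
\begin{itemize}
\item[(i)] Under the model assumptions of ZPYZ, $\wh\tau=0$ with probability at least $1-p^{-2}$ once $n\ge C\log p$, for every $\delta\in(0,1)$ (Theorem \ref{t3}).
\item[(ii)] The margin condition, the knowledge of $d$ and the comparability of cluster sizes can all be replaced by one condition on a connectivity parameter, namely $\kappa\ge C\{(\log p/n)^{1/2}+p_{\min}^{-1/2}\}$ (Theorem \ref{t2}).
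\item[(iii)] Both terms in this condition are necessary. Moreover, if $n=o(\log d)$, no method can classify even half of the series correctly (Theorem \ref{t4}).
\end{itemize}

A different algorithm is needed, since the sample covariance matrix cannot contain the loading space when $d>n$. We select a few series from each cluster, called anchors, which form a basis for its factors, and regress every series on the anchors. Two difficulties arise. The anchors have to be found without knowing the clusters. Also, principal components of the panel are contaminated by the cluster-specific factors, and this bias has to be removed.

Several ingredients are borrowed. The comparison of series through rows of a covariance matrix follows Bunea et al.\ (2020). Anchors appear in Arora et al.\ (2012) and Bing et al.\ (2020), although ours need not load on a single factor. The block structure of the loading projection goes back to Costeira and Kanade (1998), and reading components off the expansions in a basis is classical for matroids (Oxley 2011). Our regression and its analysis follow Cand\`es and Tao (2007), Bickel et al.\ (2009) and Rosenbaum and Tsybakov (2010). Weighted averages as factor proxies are studied by Fan and Liao (2022). Alternating a low-rank step with decreasing thresholds is due to Netrapalli et al.\ (2014), and the median of means to Nemirovsky and Yudin (1983).

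Section 2 states the model and Section 3 the algorithm. Sections 4 and 5 contain the results on estimation and on clustering, and Section 6 some further comments. The proofs are in the Supplementary Material at the end.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the $\ell_1$-norm of a vector. For a matrix $G$, $\|G\|_{\max}$ is its largest absolute entry, $\sigma_k(G)$ its $k$-th largest singular value and $\calM(G)$ its column space. The coordinate vectors of $\mathbb R^p$ are $e_1,\dots,e_p$. For $u\in\mathbb R^p$ and an integer $m\le p$, define the norm
\[
\nm{u}=\max_{|H|=m}\Big(\frac1m\sum_{i\in H}u_i^2\Big)^{1/2}.
\]

\section{Models}

Let $J_1,\dots,J_{d+1}$ be an unknown partition of $\{1,\dots,p\}$, with $d\ge1$ and $p_j=|J_j|$. The first $d$ sets are the clusters, and $J_{d+1}$, which may be empty, holds the unclustered series. Put $p_{\min}=\min_{j\le d}p_j$. We observe $y_1,\dots,y_n\in\mathbb R^p$, where
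\begin{equation}\label{model}
y_t=Ax_t+Bz_t+\varepsilon_t,\qquad z_t^\top=(z_{t,1}^\top,\dots,z_{t,d}^\top).
\end{equation}
Here $x_t\in\mathbb R^{r_0}$ contains the common factors, $z_{t,j}\in\mathbb R^{r_j}$ contains the factors of cluster $j$, and $r=r_1+\dots+r_d$. The $p\times r$ matrix $B$ vanishes outside the $p_j\times r_j$ blocks $B_j$ with rows in $J_j$ and columns corresponding to $z_{t,j}$, $1\le j\le d$. Let $b_i$ be the $i$-th row of $B$, and $\Pi$ the orthogonal projection onto $\calM(B)$. Put
\[
\Lambda=(A,B),\qquad \Phi=\var\{(x_t^\top,z_t^\top)^\top\},\qquad \Sigma=\var(y_t),\qquad\Sigma_\varepsilon=\var(\varepsilon_t).
\]
Throughout, $M\ge2$ is a constant.

\begin{assu}\label{a1}
{\rm(i)} $0\le r_0\le M$ and $A^\top A=pI$. For $1\le j\le d$, $1\le r_j\le M$ and $B_j^\top B_j=p_jI$. Each row of $\Lambda$ has norm at most $M$.

{\rm(ii)} $\|(I-\Pi)A\alpha\|\ge M^{-1}\|A\alpha\|$ for all $\alpha$.

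{\rm(iii)} The eigenvalues of $\Phi$ lie in $[M^{-1},M]$, $\varepsilon_t$ is uncorrelated with $(x_t,z_t)$, and each column of $\Sigma_\varepsilon$ has norm at most $M$.
\end{assu}

\begin{assu}\label{a2}
The process $y_t$ is strictly stationary with $\max_iE(y_{t,i}-Ey_{t,i})^4\le M$. Each pair $(y_{t,i},y_{t,k})$ is $\phi$-mixing with $\sum_{s\ge1}\phi(s)^{1/2}\le M$.
\end{assu}

Here $\phi(s)$ is the supremum of $|P(F_2\mid F_1)-P(F_2)|$ over non-null events $F_1$ determined by times $t\le0$ and events $F_2$ determined by times $t\ge s$. Our algorithm has one tuning parameter, an integer $K$. Below, $K_0(M)$ is a sufficiently large constant depending on $M$ only.

\begin{assu}\label{a3}
$K\ge K_0(M)$, $n\ge K^9\log p$, and $K^9\le p_j\le p/K^9$ for $1\le j\le d$.
\end{assu}

By Assumption \ref{a1}(i), $\Pi_{ik}=b_i^\top b_k/p_j$ for $i,k\in J_j$, $j\le d$, and all the other entries of $\Pi$ are zero. We define the \emph{connectivity} $\kappa$ as the largest number such that, for every $j\le d$, the graph on $J_j$ that joins $i\ne k$ when $|b_i^\top b_k|\ge\kappa$ is connected.

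\begin{rmk}\label{r1}
(i) Assumptions 1--5 of ZPYZ imply our Assumptions \ref{a1} and \ref{a2}. As usual, we read their moment and mixing bounds as uniform in $p$ and over the series. Multiply their $A$ by $p^{1/2}$ and their $B_j$ by $p_j^{1/2}$. Their Assumptions 1, 2 and 5 then give parts (i) and (ii) of Assumption \ref{a1}, together with $\|b_i\|\asymp1$ for clustered series. Their Assumption 3 at lag zero and their Assumption 4 give part (iii). Their fourth moment and $\psi$-mixing conditions give Assumption \ref{a2}, because $\phi\le\psi$.

(ii) The last condition in their Assumption 2, which makes $d$ well defined, says exactly that $\kappa>0$. If every cluster has one factor, their Assumption 5 already bounds $\kappa$ away from zero.
\end{rmk}

\section{A clustering algorithm}

For an integer $m$, put
\[
\omega_m=(\log p/n)^{1/2}+m^{-1/2},\qquad \omega=\omega_{p_{\min}}.
\]
Steps 2--5 below are run twice. The first run uses $m=K^9$. The second uses the larger of $K^9$ and the smallest cluster size found in the first run, and gives the final estimates.

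\begin{description}
\item[Step 1] (Estimation of the covariance matrix.) Let $N=\lceil2\log p\rceil$ and $h=\lfloor n/(2N)\rfloor$. For $1\le l\le N$, let $S^{(l)}$ be the sample covariance matrix, with divisor $h$, of the block $\{y_t:2(l-1)h<t\le(2l-1)h\}$. Let $S$ be the entrywise median of $S^{(1)},\dots,S^{(N)}$, taking the lower median if $N$ is even.

\item[Step 2] (Initial weights for the common factors.) Let $\wh r_0$ be the number of singular values of $S$ that exceed $p/K$. For a $p\times p$ matrix $Q$, put
\[
W(Q)=p^{-1/2}Q^\top U,
\]
where $U$ consists of the leading $\wh r_0$ left singular vectors of $QS$. Set $W_0=W(I)$.

\item[Step 3] (Selection of anchors.) Start with $\calI=\emptyset$ and examine $i=1,\dots,p$ in turn. Call $i$ \emph{explained} if, for some $\beta\in\{1,\dots,K\}$, there are $\alpha\in\mathbb R^{\wh r_0}$ and $c\in\mathbb R^p$ supported on the current $\calI$ such that
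\begin{equation}\label{test}
\|\alpha\|_1+\|c\|_1\le\beta,\qquad \nm{S(e_i-W_0\alpha-c)}\le\frac1{\beta\log K}.
\end{equation}
If $i$ is not explained, add it to $\calI$. At the end, set $\wh r=|\calI|$.

\item[Step 4] (Regression on the anchors.) Let $\eta_\ell=2^{-\ell}K^{-4}$, and let $\ell^*$ be the largest $\ell$ with $\eta_\ell\ge\omega_m$. For $\ell=0,\dots,\ell^*$, do the following. For each $i$, minimize $\|c\|_1$ over $(\alpha,c)$ subject to
\begin{equation}\label{prog}
{\rm supp}(c)\subset\calI,\qquad\|\alpha\|_1\le K,\qquad\nm{S(e_i-W_\ell\alpha-c)}\le K\eta_\ell,
\end{equation}
taking $c=0$ if there is no feasible point. Set to zero the entries of the minimizer $c$ of absolute value at most $K^2\eta_\ell$, and use the result as row $i$ of a $p\times p$ matrix $\Gamma_\ell$. Then put $W_{\ell+1}=W(I-\Gamma_\ell)$.

\item[Step 5] (Clustering.) Let $\wh\Gamma=\Gamma_{\ell^*}$, and let $\wh\Pi$ be the orthogonal projection onto $\calM(\wh\Gamma)$. Declare unclustered the series whose rows in $\wh\Gamma$ are zero. Among the others, join $i$ and $k$ if $\wh\Gamma_{ik}\ne0$. The connected components are the estimated clusters $\wh J_1,\dots,\wh J_{\wh d}$, and $\wh r_j=|\calI\cap\wh J_j|$.
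\end{description}

\begin{rmk}
(i) The algorithm solves $O\{p(K+\log p)\}$ convex programs and computes $O(\log p)$ singular value decompositions. It does not search over partitions.

(ii) The norm $\nm{\cdot}$ is at most the maximum norm, so it tolerates entrywise sampling error. It is also at most $m^{-1/2}\|\cdot\|$, so it suppresses the columns of $\Sigma_\varepsilon$. Yet it detects any signal that is spread over a cluster.

(iii) In (\ref{test}) the tolerance shrinks as the coefficients grow. This prevents a combination of many anchors from other clusters from imitating a missing factor.

(iv) In Step 4, the matrix $I-\Gamma_\ell$ nearly cancels the cluster-specific factors. The error left in one cluster affects only a small fraction of the panel. Hence $W_{\ell+1}^\top y_t$ is a cleaner proxy for the common factors than $W_\ell^\top y_t$.
\end{rmk}

\section{Properties of the estimation for factors}

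Theorem \ref{t1} shows that $\wh\Pi$ vanishes off the true blocks and is accurate in every entry. It requires no lower bound on $\kappa$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. On an event $\Omega$ of probability at least $1-p^{-2}$, we have $\wh r_0=r_0$, $\wh r=r$, and $\wh\Pi_{ik}=0$ unless $i$ and $k$ belong to the same cluster. Furthermore, on $\Omega$,
\begin{equation}\label{entry}
\max_{1\le j\le d}\ \max_{i,k\in J_j}\ p_j|\wh\Pi_{ik}-\Pi_{ik}|\le K^3\omega,
\end{equation}
and consequently $\|\wh\Pi-\Pi\|\le K^3\omega$.
\end{theorem}

\begin{rmk}
Theorem 2 of ZPYZ gives the operator norm rate $p^{\delta/2}n^{-1/2}+p^{-\delta/2}$, for the projection onto the part of $\calM(B)$ orthogonal to $\calM(A)$. Under its conditions $\omega=O(p^{\delta/2}n^{-1/2})$. Thus for fixed $K$, Theorem \ref{t1} removes the term $p^{-\delta/2}$, holds entrywise, and estimates $\calM(B)$ itself.
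\end{rmk}

\section{Properties of the clustering}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. The following statements hold on $\Omega$.

{\rm(i)} Each estimated cluster is contained in a true cluster. Any two series $i\ne k$ with $|b_i^\top b_k|>K^3\omega$ lie in the same estimated cluster.

{\rm(ii)} If
\begin{equation}\label{sep}
\kappa>K^3\big\{(\log p/n)^{1/2}+p_{\min}^{-1/2}\big\},
\end{equation}
then $\wh d=d$, the series declared unclustered are exactly those in $J_{d+1}$, and after relabelling $\wh J_j=J_j$ and $\wh r_j=r_j$ for all $j\le d$.
\end{theorem}

Assumption \ref{a3} gives $K^3\omega\le2K^{-3/2}$. So if $\kappa$ is bounded away from zero, a large constant $K$ ensures (\ref{sep}), and $n\ge C\log p$ observations suffice.

ZPYZ use a margin condition in place of a bound on $\kappa$, and we now treat that setting. Let $R$ be the matrix with entries $|\Pi_{ik}|/(\Pi_{ii}\Pi_{kk})^{1/2}$, indexed by the clustered series. For a partition $g$ of those series into $d$ non-empty groups, let ${\rm SS}_R(g)$ be the within-group sum of squares of the rows of $R$. Let $\tau(g)$ be the number of misclassified series, minimized over relabellings, and let $g_0$ be the true partition. Assumption 6 of ZPYZ implies that, for a constant $c_0>0$ and all $g$,
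\begin{equation}\label{margin}
{\rm SS}_R(g)\ge{\rm SS}_R(g_0)+c_0\,\tau(g)\,p^{1-\delta}.
\end{equation}
Define $\wh R$ from $\wh\Pi$ in the same way, on the series not declared unclustered. Let $\wh g$ be a global minimizer of ${\rm SS}_{\wh R}$, that is, a $K$-means solution with $d$ groups.

\begin{theorem}\label{t3}
Let Assumptions 1--6 of ZPYZ hold, read as in Remark \ref{r1}, with any $\delta\in(0,1)$ and with $d$ known. There is $K_1$, depending only on the constants in those assumptions, such that the following holds whenever $K\ge K_1$, $n\ge K^9\log p$ and $K^9\le p_j\le p/K^9$ for $j\le d$. With probability at least $1-p^{-2}$, the set $J_{d+1}$ is recovered exactly and $\tau(\wh g)=0$.
\end{theorem}

\begin{rmk}
Since $p_j\asymp p^{1-\delta}$, the bounds on $p_j$ hold for fixed $K$ and all large $p$. The sample size conditions of ZPYZ imply $n/\log p\to\infty$, so Theorem \ref{t3} covers every case of their Theorem 7. If $n\ge\log^2p$, one may take $K=\lceil\log\log p\rceil$ for large $p$, which needs no knowledge of the constants.
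\end{rmk}

The next theorem shows that the conditions on $n$ and $\kappa$ are of the best possible order.

\begin{theorem}\label{t4}
{\rm(i)} Let $3\le m\le p/3$ and $0<\kappa_0\le\min\{1/2,\,\omega_m/8\}$. Consider the Gaussian, serially independent models that satisfy Assumptions \ref{a1} and \ref{a2} with $M=16$, have all cluster sizes in $[m,2m]$, and have $\kappa\ge\kappa_0$. For every estimator, even one given $d$, $r_0$, $r$ and $J_{d+1}$, there is such a model under which the probability of exact recovery is at most
\[
\lfloor p/m\rfloor^{-1}+2p^{-1/4}.
\]

{\rm(ii)} Let $p=dm$ with $d\ge2$ and $m\ge4$. Let $y_{t,i}=z_{t,j}+\varepsilon_{t,i}$ for $i\in J_j$, where all $z_{t,j}$ and $\varepsilon_{t,i}$ are independent $N(0,1)$, so that $\kappa=1$. For every estimator $\wh g$ there is a partition into clusters of size $m$ for which
\[
P\{\tau(\wh g)\le p/2\}\le14n/\log d .
\]
\end{theorem}

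\begin{rmk}
(i) Theorems \ref{t2} and \ref{t4}(i) identify $(\log p/n)^{1/2}+p_{\min}^{-1/2}$ as the minimax connectivity for exact recovery, up to constants. When $d\asymp p^\delta$ and $\kappa\asymp1$, Theorem \ref{t4}(ii) shows that classifying half of the series already needs the same order of $n$ as classifying all of them.

(ii) An upper bound on $p_j/p$ is also needed. If $d\le M$ in the model of Theorem \ref{t4}(ii), we may declare $z_{t,1}/\sqrt d$ a common factor and $J_1$ unclustered. This preserves Assumptions \ref{a1} and \ref{a2} and leaves the law of the data unchanged.
\end{rmk}

\section{Miscellaneous comments}

{\bf Other dependence conditions}. Assumption \ref{a2} is used only to bound $\|S-\Sigma\|_{\max}$, and the rest of the proof is deterministic. Suppose that some other symmetric estimator $S$ has entrywise error at most $\omega'\le K^{-9/2}$ on an event. Then Theorems \ref{t1} and \ref{t2} hold on that event, with $\omega'$ in place of $(\log p/n)^{1/2}$ in the algorithm and in the bounds.

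\medskip\noindent
{\bf Estimation for $r_j$ and $B_j$}. ZPYZ ask how clustering errors affect the estimation of $r_j$ and $B_j$. Under (\ref{sep}) our procedure makes no such errors on $\Omega$. All $r_j$ are found, and the diagonal blocks of $\wh\Pi$ estimate the projections onto all $\calM(B_j)$ with error at most $K^3\omega$. This holds for cluster-specific factors of different strengths.

\medskip\noindent
{\bf Limitations}. The results concern the algorithm of Section 3, and give no new rate for the algorithm of ZPYZ. The constant $K_0(M)$ from our proof grows very quickly with $M$, and the upper and lower bounds match in order only. We report no numerical study, and a practical choice of the thresholds needs separate work.

\section*{Supplementary Material}

We write $C$ for a positive constant depending only on $M$, and $L$ for a quantity of the form $C(\log K)^C$. Both may change from line to line. We take $K_0(M)$ so large that the finitely many inequalities of the type $L\le K$ used below hold. If $r_0=0$, all terms involving $A$, $W$ or $\alpha$ are absent. Lemmas \ref{l1}--\ref{l5} assume Assumptions \ref{a1}--\ref{a3}.

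\subsection*{S.1\quad Preliminary lemmas}

\begin{lemma}\label{l1}
The event $\Omega=\{\|S-\Sigma\|_{\max}\le C(\log p/n)^{1/2}\}$ has probability at least $1-p^{-2}$.
\end{lemma}

\begin{proof}
We may assume $Ey_t=0$. Note that $h\ge n/(12\log p)\ge K^9/12$. Fix $i$ and $k$. By the inequality of Ibragimov (1962), square integrable functions $f,f'$ of the pair $(y_{t,i},y_{t,k})$ at two times $s$ apart satisfy
\[
|{\rm Cov}(f,f')|\le2\phi(s)^{1/2}(Ef^2\,Ef'^2)^{1/2}.
\]
Hence the block averages of $y_{t,i}y_{t,k}$, $y_{t,i}$ and $y_{t,k}$ have variances at most $C/h$. It follows that $E|S^{(l)}_{ik}-\Sigma_{ik}|\le Ch^{-1/2}$.

Put $\pi_0=e^{-4}/4$, and call block $l$ bad if $|S^{(l)}_{ik}-\Sigma_{ik}|>C'h^{-1/2}$. By Markov's inequality we can choose $C'=C'(M)$ so that each block is bad with probability at most $\pi_0/2$. The blocks are more than $h$ apart, and $\phi(h)\le M^2/h^2\le\pi_0/2$ because $\phi$ is non-increasing. By successive conditioning, any $s$ given blocks are all bad with probability at most $\pi_0^s$.

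The median errs by more than $C'h^{-1/2}$ only if at least $N/2$ blocks are bad. This has probability at most $2^N\pi_0^{N/2}=e^{-2N}\le p^{-4}$. A union bound over $(i,k)$ completes the proof.
\end{proof}

From now on we work on $\Omega$ and fix an integer $m$ with $K^9\le m\le p_{\min}$. Then $\omega_m\le K^{-4}$. Averaging over subsets of size $m$ shows that
\begin{equation}\label{avg}
\nm{u}^2\ge|H|^{-1}\sum_{i\in H}u_i^2\qquad\text{whenever }|H|\ge m.
\end{equation}
Put $\Delta=S-\Lambda\Phi\Lambda^\top=(S-\Sigma)+\Sigma_\varepsilon$. Each column of this symmetric matrix has $\nm{\cdot}$-norm at most $C\omega_m$. Each row of $\Lambda$ has at most $2M$ non-zero entries. Therefore, for all $w\in\mathbb R^p$,
\begin{equation}\label{noise}
\nm{\Delta w}\le C\omega_m\|w\|_1,\qquad\|\Lambda^\top w\|_1\le C\|w\|_1 .
\end{equation}

\begin{lemma}\label{l2}
For all $\theta\in\mathbb R^{r_0+r}$,
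\[
\nm{\Lambda\Phi\theta}\le C\|\theta\|,\qquad\|\theta\|^2\le C\|\theta\|_1\nm{\Lambda\Phi\theta}.
\]
\end{lemma}

\begin{proof}
Every entry of $\Lambda\Phi\theta$ is at most $M^2\|\theta\|$ in absolute value, which gives the first bound. For the second, split $\xi=\Phi\theta$ into blocks $\xi_0,\xi_1,\dots,\xi_d$ according to the factors. By (\ref{avg}) and Assumption \ref{a1}(ii),
\[
\nm{\Lambda\xi}\ge p^{-1/2}\|\Lambda\xi\|\ge p^{-1/2}\|(I-\Pi)A\xi_0\|\ge\|\xi_0\|/M .
\]
By (\ref{avg}) with $H=J_j$, we also have $\nm{\Lambda\xi}\ge\|\xi_j\|-M\|\xi_0\|$. So every entry of $\xi$ is at most $(1+M^2)\nm{\Lambda\xi}$ in absolute value. Now use $\|\theta\|^2\le M\theta^\top\xi$.
\end{proof}

Lemma \ref{l2} and (\ref{noise}) give, for all $w\in\mathbb R^p$,
\begin{align}
\nm{Sw}&\le C\|\Lambda^\top w\|+C\omega_m\|w\|_1,\label{up}\\
\|\Lambda^\top w\|^2&\le C\|w\|_1\big(\nm{Sw}+\omega_m\|w\|_1\big).\label{low}
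\end{align}
Call a $p\times r_0$ matrix $W$ \emph{$(\lambda,\eta)$-accurate} if its columns have $\ell_1$-norm at most $\lambda$ and
\[
\sigma_{r_0}(A^\top W)\ge1/(8M^3),\qquad\|B^\top W\|\le\eta .
\]

\begin{lemma}\label{l3}
We have $\wh r_0=r_0$. Let $Q$ be a $p\times p$ matrix that is block diagonal with respect to $J_1,\dots,J_{d+1}$. Suppose that the rows of $Q$ have $\ell_1$-norm at most $\lambda\le K$, that the rows of $QB$ have norm at most $\nu\le M$, and that $\sigma_{r_0}(QA)\ge\sqrt p/(2M)$. Then $W(Q)$ is $(\lambda,\nu K^{-9/2})$-accurate. In particular, $W_0$ is $(1,K^{-4})$-accurate.
\end{lemma}

\begin{proof}
The matrix $QB$ has the same block pattern as $B$. Bounding each block by its Frobenius norm gives $\|QB\|\le\nu K^{-9/2}\sqrt p$. Also $\|B\|\le K^{-9/2}\sqrt p$, $\|A\|=\sqrt p$ and $\|QA\|\le M\lambda\sqrt p$. By (\ref{avg}) and (\ref{noise}), each row of $Q\Delta$ has norm at most $C\lambda\omega_m\sqrt p$, so $\|Q\Delta\|\le CK^{-3}p$. With $\Phi_x=\var(x_t)$, these bounds give
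\begin{equation}\label{qs}
\|QS-QA\Phi_xA^\top\|\le CK^{-3}p .
\end{equation}
The matrix $QA\Phi_xA^\top$ has rank $r_0$, and its $r_0$-th singular value is at least $p/(2M^2)$. By Weyl's inequality,
\[
\sigma_{r_0+1}(QS)<p/K<p/(4M^2)\le\sigma_{r_0}(QS).
\]
The choice $Q=I$ satisfies the hypotheses with $\lambda=1$ and $\nu=M$, so $\wh r_0=r_0$.

Let $U$ be as in Step 2 and $W=W(Q)$. Since $\sigma_{r_0}(U^\top QS)=\sigma_{r_0}(QS)$ and $U^\top Q=\sqrt p\,W^\top$, (\ref{qs}) yields
\[
p/(8M^2)\le\sigma_{r_0}(\sqrt p\,W^\top A\Phi_xA^\top)\le Mp\,\sigma_{r_0}(A^\top W).
\]
Next, $\|B^\top W\|\le p^{-1/2}\|QB\|\le\nu K^{-9/2}$. Finally, for a column $u$ of $U$, we have $\|Q^\top u\|_1\le\lambda\|u\|_1\le\lambda\sqrt p$.
\end{proof}

\subsection*{S.2\quad The anchors and the regression}

\begin{lemma}\label{l4}
Step 3 selects no series from $J_{d+1}$ and exactly $r_j$ series from $J_j$ for each $j\le d$. Moreover,
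\begin{equation}\label{cond}
\|u\|\le L\|B^\top u\|\qquad\text{for all $u$ supported on }\calI .
\end{equation}
\end{lemma}

\begin{proof}
\emph{A selected series is far from the earlier anchors.} Let $c$ be supported on the anchors chosen before $i$, and let $1+\|c\|_1\le\mu\le K^{1/2}$. We claim that if $i$ is selected, then
\begin{equation}\label{far}
\|b_i-B^\top c\|\ge1/(C\mu\log K).
\end{equation}
Put $\alpha=(A^\top W_0)^{-1}A^\top(e_i-c)$ and $w=e_i-W_0\alpha-c$. By Lemma \ref{l3}, $\|\alpha\|_1\le C\mu$ and $\|w\|_1\le C\mu$. Also $A^\top w=0$ and $\|B^\top w\|\le\|b_i-B^\top c\|+C\mu K^{-4}$. Choose an integer $\beta\ge1$ with $\|\alpha\|_1+\|c\|_1\le\beta\le C\mu\le K$. Since $i$ is not explained, (\ref{up}) gives
\[
1/(\beta\log K)<\nm{Sw}\le C\|b_i-B^\top c\|+C\mu K^{-4}.
\]
As $\mu^2\le K$, the last term is at most half of the left-hand side. This proves (\ref{far}). Taking $c=0$ shows that no series in $J_{d+1}$ is selected.

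\emph{The anchors are well conditioned.} Fix $j\le d$. We show by induction on $s$ that the first $s$ anchors $i_1,\dots,i_s$ in $J_j$ satisfy
\[
\|v\|\le\mu_s\Big\|\sum_{l\le s}v_lb_{i_l}\Big\|\quad\text{for all }v\in\mathbb R^s,\qquad\mu_s=(C_1\log K)^{2^s-1},
\]
where $C_1=C_1(M)$ is large. The case $s=0$ is empty. If the statement holds for $s$, the vectors $b_{i_l}$ are linearly independent, so $s\le r_j\le M$ and $\mu_s\le L$.

Let $i$ be the next anchor in $J_j$. The orthogonal projection of $b_i$ onto the span of $b_{i_1},\dots,b_{i_s}$ has a coefficient vector $c$ with $\|c\|\le M\mu_s$. Thus $1+\|c\|_1\le2M^2\mu_s\le K^{1/2}$. By (\ref{far}), $b_i$ is at distance at least $1/(C\mu_s\log K)$ from that span. For $\xi=\sum_{l\le s}v_lb_{i_l}+v'b_i$ we therefore have
\[
|v'|\le C\mu_s\log K\,\|\xi\|,\qquad\|v\|\le\mu_s(\|\xi\|+M|v'|).
\]
So the statement holds for $s+1$ with $\mu_{s+1}=C_1\mu_s^2\log K$. Hence $J_j$ has at most $r_j$ anchors. Rows of $B$ from different clusters are orthogonal, so (\ref{cond}) follows.

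\emph{No factor is missed.} Suppose that $J_j$ ends with fewer than $r_j$ anchors. Then some unit vector $\xi\in\mathbb R^r$, supported on the $j$-th block, is orthogonal to $b_k$ for every $k\in\calI$. Since $B_j^\top B_j=p_jI$, some $i\in J_j$ has $|b_i^\top\xi|\ge1$. This $i$ is not an anchor, so it satisfied (\ref{test}) for some $\beta,\alpha,c$. Put $w=e_i-W_0\alpha-c$, so that $\|w\|_1\le2\beta\le2K$. By (\ref{low}),
\[
\|\Lambda^\top w\|^2\le C/\log K+CK^{-2}.
\]
But $|\xi^\top B^\top w|\ge1-\|B^\top W_0\|\,\|\alpha\|\ge1-K^{-3}$. This is a contradiction for large $K$.
\end{proof}

By Lemma \ref{l4}, the $r\times r$ submatrix $B_\calI$ formed by the anchor rows is invertible. Let $\gamma_i\in\mathbb R^p$ be the unique vector supported on $\calI$ with $B^\top\gamma_i=b_i$, and let $\Gamma$ have rows $\gamma_i$. For $i\in J_j$, $\gamma_i$ is supported on $\calI\cap J_j$. In particular it has at most $M$ non-zero entries, and it is zero if $j=d+1$. By (\ref{cond}),
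\[
\lambda_0:=2+\max_i\|\gamma_i\|_1\le L .
\]
Moreover $\Gamma B=B$ and $\calM(\Gamma)=\calM(B)$. Thus $(I-\Pi)(I-\Gamma)A=(I-\Pi)A$, and Assumption \ref{a1}(ii) gives
\begin{equation}\label{resid}
\sigma_{r_0}\{(I-\Gamma)A\}\ge\sqrt p/M .
\end{equation}

\begin{lemma}\label{l5}
Let $\ell\le\ell^*$, and suppose that $W_\ell$ is $(\lambda_0,\eta_\ell)$-accurate. Then for every $i$, row $i$ of $\Gamma_\ell$ is supported within the support of $\gamma_i$, and its $\ell_1$-distance from $\gamma_i$ is at most $2MK^2\eta_\ell$. Furthermore $W_{\ell+1}$ is $(\lambda_0,\eta_{\ell+1})$-accurate.
\end{lemma}

\begin{proof}
Write $W=W_\ell$ and $\eta=\eta_\ell$, so that $\omega_m\le\eta\le K^{-4}$. No constant below depends on $\ell$.

Put $\alpha=(A^\top W)^{-1}A^\top(e_i-\gamma_i)$ and $w=e_i-W\alpha-\gamma_i$. Then $\|\alpha\|_1\le L$, $\|w\|_1\le L$, $A^\top w=0$ and $\|B^\top w\|\le L\eta$. By (\ref{up}), $\nm{Sw}\le L\eta\le K\eta$. So $(\alpha,\gamma_i)$ is feasible for (\ref{prog}).

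Let $(\wh\alpha,\wh c)$ be a minimizer and put $u=\wh c-\gamma_i$. Since $\|\wh c\|_1\le\|\gamma_i\|_1$, the $\ell_1$-norm of $u$ off the support of $\gamma_i$ is at most its $\ell_1$-norm on that support. Together with (\ref{cond}), this gives
\begin{equation}\label{cone}
\|u\|_1\le2\sqrt M\|u\|\le L\|B^\top u\| .
\end{equation}
Put $\wh w=e_i-W\wh\alpha-\wh c$, so that $\|\wh w\|_1\le LK$, and define
\[
\theta=\begin{pmatrix}A^\top\wh w\\-B^\top u\end{pmatrix}=\Lambda^\top\wh w+\begin{pmatrix}0\\B^\top W\wh\alpha\end{pmatrix}.
\]
The last vector has norm at most $K\eta$. By (\ref{prog}), (\ref{noise}) and the first bound in Lemma \ref{l2},
\[
\nm{\Lambda\Phi\theta}\le\nm{S\wh w}+C\omega_m\|\wh w\|_1+CK\eta\le LK\eta .
\]
By (\ref{noise}) and (\ref{cone}), $\|\theta\|_1\le\sqrt M\|A^\top\wh w\|+C\|u\|_1\le L\|\theta\|$. The second bound in Lemma \ref{l2} now gives $\|\theta\|\le LK\eta$. Using (\ref{cone}) again,
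\[
\|u\|_1\le LK\eta\le K^2\eta .
\]
So thresholding removes every entry of $\wh c$ outside the support of $\gamma_i$. Each of the at most $M$ entries in that support is left with an error of at most $2K^2\eta$. This proves the first assertion.

We now apply Lemma \ref{l3} to $Q=I-\Gamma_\ell$. This matrix is block diagonal, and its rows have $\ell_1$-norm at most $\lambda_0-1+2MK^{-2}\le\lambda_0\le K$. The rows of $QB=(\Gamma-\Gamma_\ell)B$ have norm at most $\nu=2M^2K^2\eta\le M$. By (\ref{resid}),
\[
\sigma_{r_0}(QA)\ge\sqrt p/M-2M^2K^{-2}\sqrt p\ge\sqrt p/(2M).
\]
Hence $W_{\ell+1}$ is $(\lambda_0,\nu K^{-9/2})$-accurate, and $\nu K^{-9/2}=2M^2K^{-5/2}\eta\le\eta/2$.
\end{proof}

\subsection*{S.3\quad Proofs of Theorems \ref{t1} and \ref{t2}}

Consider one run with $K^9\le m\le p_{\min}$. Lemmas \ref{l3} and \ref{l4} give $\wh r_0=r_0$ and $\wh r=r$. The matrix $W_0$ is $(\lambda_0,\eta_0)$-accurate, so Lemma \ref{l5} applies for all $\ell\le\ell^*$ by induction. Since $\eta_{\ell^*}<2\omega_m$, the support of $\wh\Gamma$ lies within that of $\Gamma$, and their rows differ by at most $4MK^2\omega_m$ in $\ell_1$-norm. In particular the rows indexed by $J_{d+1}$ are zero, and each estimated cluster lies in a true cluster. An anchor $k$ has $\gamma_k=e_k$, so its row in $\wh\Gamma$ is non-zero. Hence every true cluster contains an estimated one.

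Put $\widetilde B=\wh\Gamma B$. The non-zero columns of $\wh\Gamma$ are indexed by $\calI$ and $B_\calI$ is invertible, so $\calM(\widetilde B)=\calM(\wh\Gamma)$. The matrix $\widetilde B$ has the same block pattern as $B$, and their rows differ by at most $CK^2\omega_m\le CK^{-2}$. Its blocks therefore satisfy
\[
\|p_j^{-1}\widetilde B_j^\top\widetilde B_j-I\|\le CK^2\omega_m\le1/2 .
\]
So $\wh\Pi$ consists of the diagonal blocks $\widetilde B_j(\widetilde B_j^\top\widetilde B_j)^{-1}\widetilde B_j^\top$ and is zero elsewhere. Since the rows of $B_j$ are bounded,
\begin{equation}\label{run}
|p_j\wh\Pi_{ik}-b_i^\top b_k|\le CK^2\omega_m\qquad(i,k\in J_j,\ j\le d).
\end{equation}

The matrix $\wh\Gamma$ is also block diagonal with respect to the estimated clusters, and hence so is $\wh\Pi$. The block of $\wh\Pi$ on an estimated cluster is a non-zero projection, so its trace is at least one. By (\ref{run}), $\wh\Pi_{ii}\le C/p_j$ on $J_j$. An estimated cluster inside $J_j$ thus has at least $p_j/C$ members, and the smallest estimated cluster size lies in $[p_{\min}/C,\,p_{\min}]$.

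Apply this to the first run. The second run then has $K^9\le m\le p_{\min}$ and $\omega_m\le C\omega$. The argument above holds for every such $m$ on the same event $\Omega$, so (\ref{run}) gives (\ref{entry}). The operator norm of the symmetric matrix $\wh\Pi-\Pi$ is at most its largest absolute row sum, which is at most $K^3\omega$. This proves Theorem \ref{t1}.

If $|b_i^\top b_k|>K^3\omega$, then $i$ and $k$ lie in one true cluster and $\wh\Pi_{ik}\ne0$ by (\ref{entry}). So they lie in one estimated cluster, which completes the proof of Theorem \ref{t2}(i). Under (\ref{sep}), each $J_j$ is connected by such pairs, and is therefore an estimated cluster. Lemma \ref{l4} gives $\wh r_j=r_j$. \qed

\subsection*{S.4\quad Proof of Theorem \ref{t3}}

In this proof $C$ may depend on all the constants in the assumptions of ZPYZ. By Remark \ref{r1}, Theorem \ref{t1} applies, $p_j\asymp p^{1-\delta}$, and $\|b_i\|\ge1/C$ for clustered series. Recall that $K^3\omega\le2K^{-3/2}$.

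For large $K$, (\ref{entry}) gives $p_j\wh\Pi_{ii}\ge1/C$ on $J_j$, $j\le d$. So $J_{d+1}$ is recovered exactly. Both $R$ and $\wh R$ vanish outside the true blocks and have entries in $[0,1]$. By (\ref{entry}), $\|\wh R-R\|_{\max}\le CK^{-3/2}$. Each row has at most $Cp^{1-\delta}$ non-zero entries, so
\begin{equation}\label{gram}
\|\wh R\wh R^\top-RR^\top\|_{\max}\le CK^{-3/2}p^{1-\delta}.
\end{equation}

Let $g$ have groups $G_1,\dots,G_d$, labelled so as to attain $\tau(g)$. Let $P_g$ have entries $1/|G_j|$ on $G_j\times G_j$ and zeros elsewhere. Then ${\rm SS}_R(g)=\|R\|_F^2-{\rm tr}(RR^\top P_g)$. Put $p_0=\sum_{j\le d}p_j$, $n_j=|G_j\cap J_j|$ and $u_j=\max(|G_j|,p_j)$. We have $u_j\le|G_j|+p_j-n_j$ and $\sum_jn_j=p_0-\tau(g)$. Hence
\[
\sum_{i,k}\min\{(P_g)_{ik},(P_{g_0})_{ik}\}\ge\sum_j\frac{n_j^2}{u_j}\ge\sum_j(2n_j-u_j)\ge p_0-3\tau(g).
\]
The entries of each of $P_g$ and $P_{g_0}$ sum to $p_0$. So the absolute entries of $P_g-P_{g_0}$ sum to at most $6\tau(g)$. Combining this with (\ref{margin}) and (\ref{gram}),
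\[
{\rm SS}_{\wh R}(g)-{\rm SS}_{\wh R}(g_0)\ge(c_0-CK^{-3/2})\,\tau(g)\,p^{1-\delta}.
\]
For large $K$ this is positive whenever $\tau(g)>0$. \qed

\subsection*{S.5\quad Proof of Theorem \ref{t4}}

\emph{Part (i).} Put $q=\lfloor p/m\rfloor\ge3$ and $\vartheta=\kappa_0$. Fix disjoint sets $V_1,\dots,V_q$ of size $m$, with indices read modulo $q$. Under the base law $P_0$, let $y_{t,i}=z_{t,j}+\varepsilon_{t,i}$ for $i\in V_j$, and $y_{t,i}=\varepsilon_{t,i}$ for the other series. All the variables on the right are independent $N(0,1)$. For $i\in V_j$, obtain $P_i$ by adding $\vartheta z_{t,j+1}$ to series $i$. Under $P_i$, the set $V_j\cup V_{j+1}$ is one cluster with two factors, and the other $V_l$ are clusters with one factor. Exact recovery therefore determines $j$, while $d$, $r_0$, $r$ and $J_{d+1}$ do not depend on $i$.

We check that $P_i$ belongs to the stated class. Before normalization, the loadings of the merged cluster have Gram matrix
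\[
G=\begin{pmatrix}m&\vartheta\\\vartheta&m+\vartheta^2\end{pmatrix},\qquad\det G\le m^2+m/4 .
\]
After normalization its factors have covariance matrix $G/(2m)$, with eigenvalues in $[1/3,2/3]$, and its loading rows have norm at most 2. The fourth moments of the series are at most $3(9/4)^2<16$. So Assumptions \ref{a1} and \ref{a2} hold with $M=16$. Inverting $G$ gives
\[
2m\Pi_{ik}=\frac{2m^2}{\det G}\ge1\quad(k\in V_j\setminus\{i\}),\qquad
2m\Pi_{ik}=\frac{2m(m-1)\vartheta}{\det G}\ge\vartheta\quad(k\in V_{j+1}).
\]
Hence $\kappa\ge\vartheta$. Since $\vartheta\le\omega_m/8$, one of the following two cases holds.

\emph{Case 1: $\vartheta\le(\log p/n)^{1/2}/4$.} Reveal all $z_{t,j}$ to the estimator. For $i\in V_j$, the likelihood ratio of $P_i$ to $P_0$ is
\[
f_i=\exp\sum_{t=1}^n\big\{\vartheta z_{t,j+1}(y_{t,i}-z_{t,j})-\vartheta^2z_{t,j+1}^2/2\big\}.
\]
Under $P_0$ and given the factors, the $f_i$ are independent with mean one. As $\vartheta\le1/2$,
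\[
E_0f_i^2=(1-2\vartheta^2)^{-n/2}\le e^{2n\vartheta^2}\le p^{1/2}.
\]
So $\bar f_j=m^{-1}\sum_{i\in V_j}f_i$ satisfies $E_0(\bar f_j-1)^2\le p^{1/2}/m$. For any estimator $\hat\jmath$ of $j$, the success probability averaged over all $P_i$ is
\[
\frac1q\sum_jE_0\big(\bar f_j1_{\{\hat\jmath=j\}}\big)\le\frac1q+\frac1qE_0\max_j|\bar f_j-1|\le\frac1q+\Big(\frac{p^{1/2}}{qm}\Big)^{1/2}.
\]
The claim follows because $qm\ge p/2$.

\emph{Case 2: $\vartheta\le m^{-1/2}/4$.} For each $j$, fix one $i\in V_j$, and let $v$ be the indicator vector of $V_{j+1}$. In $P_i$, change the noise covariance matrix to
\[
\Sigma_\varepsilon=I-\vartheta(e_iv^\top+ve_i^\top)-\vartheta^2e_ie_i^\top .
\]
Then $\|\Sigma_\varepsilon-I\|\le\vartheta\sqrt m+\vartheta^2\le1/2$, so the model remains in the class. Its observations have exactly the same law as under $P_0$. These $q$ models have different partitions, so one of them is recovered with probability at most $1/q$.

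\medskip
\emph{Part (ii).} If $d<(2e)^8$, then $\log d<14$ and there is nothing to prove. Otherwise, draw the true labelling $g_0$ uniformly from the $p!/(m!)^d\ge(d/e)^p$ labellings with $d$ classes of size $m$. A fixed estimate has at most $p/2$ errors for at most $d!\,2^pd^{p/2}$ of them, and $d!\le d^{p/4}$. So its prior probability of success is at most
\[
(2e)^pd^{-p/4}\le d^{-p/8}.
\]
The factors are independent of $g_0$. Hence the mutual information ${\rm MI}$ between $g_0$ and the data is at most the conditional mutual information given the factors. Comparing with independent $N(0,2)$ observations gives
\[
{\rm MI}\le np\,E\,{\rm KL}\{N(z_{1,1},1)\,\|\,N(0,2)\}=(np\log2)/2 .
\]
Fano's inequality bounds the success probability by $({\rm MI}+\log2)/\log(1/\pi_1)$ when every fixed estimate succeeds with prior probability at most $\pi_1$ (Duchi and Wainwright 2013). With $\pi_1=d^{-p/8}$, the average success probability is at most $8n\log2/\log d\le14n/\log d$. \qed

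\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: a panel data approach with high-dimensional predictors and factor structures. {\sl Journal of the American Statistical Association}, {\bf 112}, 1182--1198.
\item Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization -- provably. {\sl Proceedings of STOC}, 145--162.
\item Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\sl The Annals of Statistics}, {\bf 37}, 1705--1732.
\item Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. {\sl The Annals of Statistics}, {\bf 48}, 2055--2081.
\item Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. {\sl The Annals of Statistics}, {\bf 48}, 111--137.
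\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\sl The Annals of Statistics}, {\bf 35}, 2313--2351.
\item Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. {\tt arXiv:2612.15700}.
\item Costeira, J.P. and Kanade, T. (1998). A multibody factorization method for independently moving objects. {\sl International Journal of Computer Vision}, {\bf 29}, 159--179.
\item Duchi, J.C. and Wainwright, M.J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. {\tt arXiv:1311.2669}.
\item Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. {\sl IEEE Transactions on Pattern Analysis and Machine Intelligence}, {\bf 35}, 2765--2781.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. {\sl Journal of the American Statistical Association}, {\bf 117}, 909--924.
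\item He, Y., Ma, X., Wang, X. and Wang, Y. (2025). Factor modelling for biclustering large-dimensional matrix-valued time series. {\tt arXiv:2502.06397}.
\item Ibragimov, I.A. (1962). Some limit theorems for stationary processes. {\sl Theory of Probability and Its Applications}, {\bf 7}, 349--382.
\item Li, D., Qiao, X. and Yu, C. (2025). Large covariance matrix estimation with factor-assisted variable clustering. {\tt arXiv:2501.10942}.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). {\sl Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Netrapalli, P., Niranjan, U.N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. {\sl Advances in Neural Information Processing Systems}, {\bf 27}.
\item Oxley, J. (2011). {\sl Matroid Theory}, 2nd edition. Oxford University Press.
\item Qiao, J., Chen, Y. and Ying, Z. (2025). Exploratory hierarchical factor analysis with an application to psychological measurement. {\tt arXiv:2505.09043}.
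\item Rosenbaum, M. and Tsybakov, A.B. (2010). Sparse recovery under matrix uncertainty. {\sl The Annals of Statistics}, {\bf 38}, 2620--2651.
\item Soltanolkotabi, M., Elhamifar, E. and Cand\`es, E.J. (2014). Robust subspace clustering. {\sl The Annals of Statistics}, {\bf 42}, 669--699.
\item Wang, Y., Wang, Y.-X. and Singh, A. (2016). Graph connectivity in noisy sparse subspace clustering. {\sl Proceedings of AISTATS}, 538--546.
\item Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2024). Factor modeling for clustering high-dimensional time series. {\sl Journal of the American Statistical Association}, {\bf 119}, 1252--1263. Numbering follows {\tt arXiv:2101.01908}.
\end{description}

\end{document}
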